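# A Short Proof of the Convergence Rates for Nearest Neighbor Estimation Under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kulkarni and Posner proved that, along every sequence of samples in a totally bounded metric space, the time-averaged nearest neighbor risk approaches twice the time-averaged conditional Bayes risk, at a rate given by the covering radii of the space. We give a simpler proof with the same hypotheses and the same covering radius bound. It consists of one repeated step: find two samples in a common ball and cross out the later one. No closest pair is selected, no distances are recomputed or sorted, and no packing is constructed. The same step handles $k_n$-nearest neighbor estimation. We also show that the resulting bound on the cumulative distances can hold with equality for all sample sizes at once.**

***Index Terms*—Nearest neighbor, nonparametric regression, arbitrary sampling, individual sequences, covering radii, pigeonhole principle.**

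## I. Introduction

THE PROBLEM considered here is the sequential prediction of labels $Y_1,Y_2,\ldots$ from samples $X_1,X_2,\ldots$ in a metric space. The nearest neighbor (NN) rule predicts $Y_i$ by the label of the earlier sample closest to $X_i$. Its accuracy is governed by the distance $d_i$ to that sample. If nothing is assumed about how the samples are generated, any particular $d_i$ may be large, and one must bound the distances cumulatively.

For independent and identically distributed samples, the classical results are due to Cover and Hart [3], Cover [2], and Stone [10]. Recent work treats NN distances under mixing conditions [5] and consistency in general metric spaces [6]. The theorem for completely arbitrary samples is due to Kulkarni and Posner [8, Theorem 2 and Corollary 2]. Their proof is an induction which deletes one point of a closest pair and compares the NN distances before and after the deletion. Deleting a point of a close pair is also a classical way of bounding the lengths of geometric trees and tours; see [9]. The shortest alternative known to us rests on the fact that the samples with large $d_i$ form a packing. This fact was used by Alon and Azar [1] for on-line Steiner trees, and it is stated for the NN rule by Dasgupta and So [4, Lemma 20].

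Our proof descends from the one in [8], from which we take the use of one pigeonhole argument for each number of balls. The simplification comes from not analyzing the nearest neighbors at all. Since $d_i$ is at most the distance from $X_i$ to *any* earlier sample, we may choose a convenient earlier sample in hindsight, and whichever pair the pigeonhole principle supplies will do.

Section II sets up the problem. Section III proves the main theorem, shows that the distance bound is sharp, and compares the proof with the two earlier arguments. Section IV treats the $k_n$-NN rule. Nothing from [8] is used without proof. Two details of [8] need correction: the value of a Euclidean covering constant (Section II-C) and the initial terms of the $k_n$-NN bound (Section IV). Neither affects the main theorem in metric spaces or any convergence rate.

## II. Problem Formulation and Preliminaries

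### A. Estimation Problem and Bayes Risks

Let $A$ be a nonempty totally bounded subset of a separable metric space $(\mathcal X,\rho)$. The samples $X_1,X_2,\ldots$ form an arbitrary random process in $A$, possibly a deterministic one. The labels take values in a Hilbert space and have a conditional distribution $F(y\mid x)$ with finite second moments. Put

$$m(x)=E[Y\mid X=x],\qquad \sigma^2(x)=E[\|Y-m(x)\|^2\mid X=x].$$

Under squared-error loss the conditional Bayes risk is $r^*(x)=\sigma^2(x)$. Its worst case over the sampling set is $R^{w*}=\sup_{x\in A}r^*(x)$. We make the two assumptions of [8].

*Assumption 1:* For some $K_1,K_2>0$ and $0<\alpha\le1$, and all $x,z\in\mathcal X$,

$$\|m(x)-m(z)\|^2\le K_1\rho(x,z)^{2\alpha},\qquad |\sigma^2(x)-\sigma^2(z)|\le K_2\rho(x,z)^{2\alpha}.$$

*Assumption 2:* For all $i\le n$, the conditional distribution of $Y_i$ given $X_1,\ldots,X_n$ and $\{Y_h:h\le n,\ h\ne i\}$ is $F(\cdot\mid X_i)$.

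We write $K=K_1+K_2$. Since $A$ is bounded, Assumption 1 gives $R^{w*}<\infty$.

### B. Nearest Neighbor Estimation

For $i\ge2$ let

$$d_i=\min_{h<i}\rho(X_h,X_i),$$

and let $i'$ be an index attaining the minimum. Ties are broken by any measurable rule depending only on $X_1,\ldots,X_i$. The conditional, cumulative, and time-averaged risks are

$$r_i=E[\|Y_i-Y_{i'}\|^2\mid X_1,\ldots,X_i],\qquad C_n=\sum_{i=2}^n r_i,\qquad \bar R_n=\frac{C_n}{n}.$$

The following is the usual bias–variance calculation [2], [8].

*Lemma 1:* Under Assumptions 1 and 2, almost surely $|r_i-2r^*(X_i)|\le Kd_i^{2\alpha}$.

*Proof:* Condition on $X_1,\ldots,X_i$, which fixes $i'$. By Assumption 2, the variables $Y_h-m(X_h)$, $h\le i$, are centered and mutually orthogonal. Hence

$$r_i=\sigma^2(X_i)+\sigma^2(X_{i'})+\|m(X_i)-m(X_{i'})\|^2. \tag{1}$$

Subtract $2\sigma^2(X_i)$ and apply Assumption 1. ∎

Formula (1) also gives the risks along every fixed sequence $x_1,x_2,\ldots$ in $A$.

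### C. Covering Radii

*Definition 1:* The *covering radius* $\mathcal N^{-1}(j,A)$ is the infimum of those $\epsilon>0$ for which $A$ can be covered by $j$ open balls of radius $\epsilon$ with centers in $\mathcal X$. We abbreviate

$$\delta_j=2\mathcal N^{-1}(j,A).$$

The sequence $\delta_j$ is nonincreasing, and total boundedness says that it tends to zero. The next lemma restates the definition for finitely many points, allowing for the fact that the infimum need not be attained.

*Lemma 2:* Let $x_1,\ldots,x_n\in A$ and $j\ge1$. The indices $1,\ldots,n$ can be divided into at most $j$ groups so that $\rho(x_h,x_i)\le\delta_j$ whenever $h$ and $i$ are in the same group.

*Proof:* Choose $\epsilon>\delta_j/2$ so that none of the finitely many numbers $\rho(x_h,x_i)$ lies in $(\delta_j,2\epsilon)$. Cover $A$ by $j$ open balls of radius $\epsilon$, and assign each $i$ to one ball containing $x_i$. ∎

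*Example 1:* Let $A\subset\mathbb R^r$ lie in a closed ball of radius $R>0$. Then

$$\mathcal N^{-1}(j,A)\le\beta j^{-1/r}\quad\text{for all }j\ge1 \tag{2}$$

holds with $\beta=3R$, by the standard volume argument [7]. Indeed, put $\epsilon=3Rj^{-1/r}$. If $\epsilon>R$, one ball of radius $\epsilon$ covers $A$. Otherwise, a subset of $A$ with mutual distances at least $\epsilon$ has at most $(1+2R/\epsilon)^r\le j$ points, and the open $\epsilon$-balls about a maximal such subset cover $A$.

In [8, Example 1], inequality (2) is asserted with $\beta$ equal to the radius of $A$. This fails for the unit disk in the plane. A disk of radius less than $1$ contains less than half of the unit circle, so $\mathcal N^{-1}(2,A)=1>2^{-1/2}$. We therefore let $\beta$ denote any constant satisfying (2), which is the property used in the proofs of [8]. We make no claim about formula (4) below for other values of $\beta$.

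## III. Arbitrary Sampling

### A. Bound on Cumulative Distances

Theorem 1 and Corollary 1 together contain the main result of [8].

*Theorem 1:* For any $x_1,\ldots,x_n\in A$, the indices $2,\ldots,n$ can be listed as $i_1,\ldots,i_{n-1}$ so that $d_{i_j}\le\delta_j$ for every $j$. Consequently, for every $\gamma>0$,

$$\sum_{i=2}^n d_i^\gamma\le\sum_{j=1}^{n-1}[2\mathcal N^{-1}(j,A)]^\gamma, \tag{3}$$

and the same holds with any nondecreasing function in place of $t\mapsto t^\gamma$.

*Proof:* Write down $1,\ldots,n$, and cross out one index at each of the stages $j=n-1,\ldots,1$. At stage $j$ there are $j+1$ indices left, so two of them, $h<i$, share one of the $j$ groups of Lemma 2. Then $d_i\le\rho(x_h,x_i)\le\delta_j$; cross out $i$ and call it $i_j$. The index $1$ is never the later of two, so the $n-1$ indices crossed out are $2,\ldots,n$. ∎

For bounded $A\subset\mathbb R^r$, insert (2) into (3) and use $\sum_{j<n}j^{-\gamma/r}\le1+\int_1^n t^{-\gamma/r}\,dt$. This gives

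$$\sum_{i=2}^n d_i^\gamma\le
\begin{cases}
\dfrac{(2\beta)^\gamma}{r-\gamma}\,\bigl[rn^{1-\gamma/r}-\gamma\bigr], & \gamma\ne r,\\[2mm]
(2\beta)^\gamma\,[1+\log n], & \gamma=r.
\end{cases} \tag{4}$$

The statements about the risk now follow by summation.

*Corollary 1:* Under Assumptions 1 and 2, for an arbitrary process in $A$, almost surely

$$\Bigl|C_n-2\sum_{i=2}^n r^*(X_i)\Bigr|\le(K_1+K_2)\sum_{j=1}^{n-1}[2\mathcal N^{-1}(j,A)]^{2\alpha} \tag{5}$$

for all $n\ge2$. Moreover, almost surely

$$\lim_{n\to\infty}\bar R_n=\lim_{n\to\infty}\frac2n\sum_{i=2}^n r^*(X_i) \tag{6}$$

whenever either limit exists, and

$$\lim_{n\to\infty}\ \sup_{x_1,\ldots,x_n\in A}\bar R_n(x_1,\ldots,x_n)=2R^{w*}. \tag{7}$$

*Proof:* Sum Lemma 1 over $i$ and apply (3) with $\gamma=2\alpha$ to get (5). The right side of (5) does not depend on the samples, and it is $o(n)$ because $\delta_j\to0$. Thus $\bar R_n-\frac2n\sum_{i=2}^n r^*(x_i)\to0$ uniformly over all sequences in $A$. This gives (6). It also gives (7), since the supremum of $\frac2n\sum_{i=2}^n r^*(x_i)$ is $2R^{w*}(n-1)/n$. ∎

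In $\mathbb R^r$, the estimate used for (4) shows that the rate of convergence is $O(n^{-2\alpha/r})$ for $r>2\alpha$. It is $O(n^{-1}\log n)$ for $r=2\alpha$, and $O(n^{-1})$ for $r<2\alpha$. This completes the proof of the main theorem.

### B. Sharpness and Comparison with Earlier Proofs

The upper and lower bounds on $\sum d_i$ in [8] differ by a factor of $2$. The next proposition shows that the upper bound cannot be improved in terms of the covering radii alone.

*Proposition 1:* Let $\epsilon_1\ge\epsilon_2\ge\cdots$ be positive and tend to zero. There is a totally bounded set $A$ in a separable metric space with $\mathcal N^{-1}(j,A)=\epsilon_j$ for all $j$, and a sequence in $A$ for which (3) is an equality for all $n$ and $\gamma$.

*Proof:* In the space $c_0$ of real null sequences with the supremum norm, let

$$x_i=(\epsilon_1,\ldots,\epsilon_{i-1},-\epsilon_i,0,0,\ldots),\qquad A=\{x_1,x_2,\ldots\}.$$

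Then $\rho(x_h,x_i)=2\epsilon_h$ for $h<i$, so $d_{j+1}=2\epsilon_j$. Every $x_i$ with $i\ge j$ is within $\epsilon_j$ of $(\epsilon_1,\ldots,\epsilon_{j-1},0,0,\ldots)$. Taking this point and $x_1,\ldots,x_{j-1}$ as centers shows that $\delta_j\le2\epsilon_j$. The points $x_1,\ldots,x_{j+1}$ are mutually at least $2\epsilon_j$ apart, so Lemma 2 gives $\delta_j\ge2\epsilon_j$. ∎

The proof of Theorem 1 uses two facts: the pigeonhole principle for a cover, and the inequality $d_i\le\rho(x_h,x_i)$ for $h<i$. Both earlier arguments use these facts together with further steps.

1. *The induction in [8]* identifies the smallest $d_i$ with the smallest distance between two samples. It then deletes that sample, forms the NN distances of the shortened sequence, and shows that they dominate the old ones. In our proof any pair in a common group will serve. Crossing out an index only records that its term has been bounded, so the sequence and its distances never change.

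2. *The packing argument of [1], [4]* selects the samples whose $d_i$ reach a threshold and shows that they, together with $x_1$, are pairwise separated. Comparison with a cover bounds their number. To obtain (3), one then integrates over the threshold or, more briefly, sorts the $d_i$ and takes the $j$th largest as the threshold. Our proof has no thresholds, separated sets, or sorting.

These arguments were already short, so the saving is one of a few steps. The difference in kind is that our proof never compares one NN distance with another. It applies unchanged to any $n-1$ unrelated partitions of $\{1,\ldots,n\}$, the $j$th having at most $j$ groups, and lists $2,\ldots,n$ so that $i_j$ has an earlier index in its group of the $j$th partition. In that setting there is no closest pair to select and there are no distances to sort.

## IV. $k_n$-NN Estimation Under Arbitrary Sampling

Let $k_2\le k_3\le\cdots$ be integers with $1\le k_i<i$. At time $i$, the $k_i$-NN rule averages the labels of the $k_i$ earlier samples nearest to $X_i$, with ties broken as before. Denote its conditional, cumulative, and time-averaged risks by $r_i^{(k_i)}$, $C_n^{(k_n)}$, and $\bar R_n^{(k_n)}$. For $i>k$, let $d_i(k)$ be the distance from the $i$th sample to its $k$th nearest predecessor. The only change needed in the argument is to cross out the latest of $k+1$ indices.

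*Lemma 3:* For $n>k\ge1$, any $x_1,\ldots,x_n\in A$, and any $\gamma>0$,

$$\sum_{i=k+1}^n d_i(k)^\gamma\le\sum_{j=k}^{n-1}\delta_{\lfloor j/k\rfloor}^\gamma .$$

*Proof:* Write down $1,\ldots,n$ and run the stages $j=n-1,\ldots,k$. At stage $j$ there are $j+1>k\lfloor j/k\rfloor$ indices left, so $k+1$ of them share one of the $\lfloor j/k\rfloor$ groups of Lemma 2. The latest of these, $i$, satisfies $i>k$ and $d_i(k)\le\delta_{\lfloor j/k\rfloor}$; cross it out. The $n-k$ indices crossed out are $k+1,\ldots,n$. ∎

*Theorem 2:* Under Assumptions 1 and 2, for an arbitrary process in $A$, almost surely

$$\Bigl|C_n^{(k_n)}-\sum_{i=2}^n\Bigl(1+\frac1{k_i}\Bigr)r^*(X_i)\Bigr|
\le K\Bigl[(k_n-1)\delta_1^{2\alpha}+\sum_{j=k_n}^{n-1}\delta_{\lfloor j/k_n\rfloor}^{2\alpha}\Bigr]. \tag{8}$$

If $k_n\to\infty$ and $k_n/n\to0$, then $\bar R_n^{(k_n)}-\frac1n\sum_{i=2}^n r^*(x_i)\to0$ uniformly over all sequences in $A$. In particular, the supremum of $\bar R_n^{(k_n)}$ over these sequences tends to $R^{w*}$.

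*Proof:* Let $J$ be the set of $k_i$ indices used at time $i$. The orthogonality used in Lemma 1 gives

$$r_i^{(k_i)}=\sigma^2(X_i)+\frac1{k_i^2}\sum_{h\in J}\sigma^2(X_h)+\Bigl\|\frac1{k_i}\sum_{h\in J}\bigl(m(X_i)-m(X_h)\bigr)\Bigr\|^2 .$$

By Assumption 1, this differs from $(1+1/k_i)r^*(X_i)$ by at most $Kd_i(k_i)^{2\alpha}$. For $2\le i\le k_n$, use $d_i(k_i)\le\delta_1$. For $k_n<i\le n$, use $d_i(k_i)\le d_i(k_n)$ and Lemma 3. This proves (8).

Put $q=\lfloor n/k_n\rfloor$. Each value of $\lfloor j/k_n\rfloor$ occurs at most $k_n$ times, so the bracket in (8) is at most $2k_n\sum_{l=1}^q\delta_l^{2\alpha}$. Since $k_n/n\le1/q$,

$$\Bigl|\bar R_n^{(k_n)}-\frac1n\sum_{i=2}^n r^*(x_i)\Bigr|\le\frac{R^{w*}}n\sum_{i=2}^n\frac1{k_i}+\frac{2K}q\sum_{l=1}^q\delta_l^{2\alpha}. \tag{9}$$

Under the stated conditions $q\to\infty$, and both terms on the right are averages of null sequences. ∎

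The term $(k_n-1)\delta_1^{2\alpha}$, which accounts for the times $i\le k_n$, is missing from [8, Theorem 4]. It cannot be omitted. Take $A=\{0,1\}\subset\mathbb R$, $Y_i=X_i$, the samples $0,1,0,1,\ldots$, and $k_i=i-1$, with $\alpha=K_1=K_2=1$. Every prediction has loss at least $1/4$, whereas (8) without that term would give $C_n^{(k_n)}\le2$ for all $n$.

*Corollary 2:* Let $A\subset\mathbb R^r$ be bounded, with $r>2\alpha$. Put $t=2\alpha/(r+2\alpha)$ and $k_i=\lfloor i^t\rfloor$. Under Assumptions 1 and 2, the left side of (9) is $O(n^{-2\alpha/(r+2\alpha)})$, uniformly over all sequences in $A$.

*Proof:* The first term on the right of (9) is $O(n^{-t})$. By (2), the second is $O(q^{-2\alpha/r})=O(n^{-2\alpha(1-t)/r})=O(n^{-t})$. ∎

## V. Conclusion

The theorem of Kulkarni and Posner on arbitrary sampling follows from the bias–variance identity and a single use of the pigeonhole principle per sample. Crossing out the later of two samples in a common ball matches each NN distance with its own covering radius, and crossing out the latest of $k+1$ does the same for the $k$-NN rule. Although these choices are arbitrary, the bound (3) that they produce is the best possible in terms of covering radii.
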